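# Clustering Trees Can Be Polynomially Worse than Random Trees for Hierarchical Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation over $K=M^D$ words with a hierarchical soft-max whose $d$-dimensional representation is optimized together with its node weights. Jernite, Choromanska and Sontag learn the tree of such a model, and report that a tree built by clustering words did worse than a random one. We show that this reversal can be polynomially large. Let $M$ be a power of two, with $M,d\gtrsim\ln K$ and $d\le K/M$. We construct a distribution, realizable by a flat soft-max, on which the excess log-loss of every complete $M$-ary tree nearly equals the mutual information between the context and the tree's word clusters. The best clustering then has perplexity $\Omega(K/\ln K)$, which exceeds that of a random tree by a factor $\Omega(\min\{M,K/(Md)\}/\ln K)$. The same holds for the trees returned by their depth-constrained algorithm, given exact statistics and consistent tie-breaking.

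When $D\le3$ or $d\le M/\mathrm{polylog}\,K$, this factor is the largest possible on realizable distributions with equally frequent words, up to polylogarithmic factors in perplexity and dimension. A second distribution gives nearly the same gap for all trees of arity at most $M$, of any shape, that respect a well-separated clustering.

## 1 Introduction

A hierarchical soft-max predicts a word through a sequence of choices in a tree, which avoids normalizing over the whole vocabulary. The usual advice is to place similar words close together in the tree. A random tree is the baseline that any such method is expected to beat.

Jernite, Choromanska and Sontag (2017) learn an $M$-ary tree jointly with the representation, using a node objective that rewards balanced and pure splits. They give a boosting theorem for classification and support the extension to density estimation by experiments. With 65-ary trees of depth 3, they obtain perplexity 148 for the learned tree and 160 for a random tree, against 149 for a flat soft-max. A tree built by clustering word embeddings only reaches 212. They conjecture that clustering makes the deepest decisions hard.

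We ask whether their guarantee has an analogue for density estimation, even the weak one that the learned tree is never much worse than a random tree. It does not. On the distribution we construct, a random tree is nearly Bayes optimal, whereas every complete tree that keeps synonyms together is within a logarithmic factor of uniform guessing. With exact statistics and consistent tie-breaking, their depth-constrained algorithm returns such a tree at every call. The lower bound allows any representation of the given dimension and unbounded weights.

We also prove a converse, which matches the lower bound up to polylogarithmic factors for depth at most three or small dimension. It rests on a limit to what a random tree can learn from any distribution, even when the representation is fitted to that tree.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes our distributions and the behavior of the algorithm on them. Section 5 states the lower and upper bounds, Section 6 treats trees of arbitrary shape, and Section 7 concludes. All proofs are in the Supplementary material.

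## 2 Related Work

Tree-structured output layers go back to Goodman (2001) and Morin and Bengio (2005). Mnih and Hinton (2008) build the tree by clustering learned representations. A classical way to choose word clusters is to preserve as much mutual information as possible (Brown et al., 1992; Dhillon et al., 2003). Clustering often does help: Chen et al. (2016) find that $k$-means clusters clearly beat random ones on two large corpora. The guarantees of Choromanska and Langford (2015) and Jernite et al. (2017) assume a weak learner at every node, and do not account for the dimension of a shared representation.

The closest theoretical work is that of Daniely, Sabato and Shalev-Shwartz (2012). For fixed features with $d\ll K$ and roughly equally frequent labels, they show that a randomly labeled balanced binary tree has classification error at least about $1/2$. They also show that a tree needs dimension $\tilde\Omega(dK)$ to contain all linear multiclass classifiers. Our Lemma 5 follows their outline of sampling, counting and taking a union bound, and extends it to log-loss and to representations that depend on the tree. Their results do not exhibit a tree that is worse than a random one, and we know of no earlier bound on that gap.

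For the flat soft-max, Yang et al. (2018) identify the rank bottleneck. Zucchet et al. (2026) relate dimension and capacity to the support size of the target, using cyclic polytopes, random weights and sign-pattern counting. We use the same three tools, which go back to Gale (1963), Johnson and Lindenstrauss (1984), and Warren (1968) and Alon et al. (1985), respectively. Pu et al. (2026) express the bias of the hierarchical loss relative to the flat loss. Finally, the last node of a random tree contrasts the true word with $M-1$ random words, so Lemma 1(c) is a version of the calculation behind InfoNCE (van den Oord et al., 2018).

## 3 Background

A *source* is a random pair $(X,Y)$, where the context $X$ ranges over a finite set $\mathcal X$ and the word $Y$ over a vocabulary of size $K=M^D$, with $M,D\ge2$. It is *uniform* if all words are equally frequent. Entropy $H$ and mutual information $I$ are in nats. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

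**Tree-structured density estimation.** All our trees are rooted, with at least two children per internal node. A hierarchical soft-max of dimension $d$ consists of a representation $f:\mathcal X\to\mathbb R^d$ and a score
$$\ell_v(x)=\langle w_v,f(x)\rangle+b_v$$
for each non-root node $v$. Each internal node selects its child $v$ with probability proportional to $e^{\ell_v(x)}$, and $p(v\mid x)$ is the probability of reaching $v$. For a tree $T$ with one leaf per word, define
$$L_d(T)=\inf_{f,w,b}\mathbb E[-\ln p(Y\mid X)],\qquad \mathrm{PP}_d(T)=e^{L_d(T)}.$$
The infimum is over all maps $f$, so a lower bound on $L_d$ holds for every architecture.

The tree with a single internal node is the flat soft-max, with perplexity $\mathrm{PP}^{\rm flat}_d$. The Bayes perplexity is $\mathrm{PP}^*=e^{H(Y\mid X)}$. A source is *$d$-realizable* if $\mathrm{PP}^{\rm flat}_d=\mathrm{PP}^*$. The infimum need not be attained.

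**Complete and random trees.** A *complete* tree has arity $M$ and all leaves at depth $D$. The parents of its leaves divide the vocabulary into $K/M$ *groups* of $M$ words, and $g_T(y)$ is the group of $y$. The *random tree* $R$ is the complete tree with a uniformly random assignment of words to leaves. We write
$$\mathrm{PP}^{\rm rand}_d=\exp\big(\mathbb E\,L_d(R)\big).$$

## 4 Learning Trees on Attribute Sources

### 4.1 The sources

In our sources every word has $C$ attributes, and the context reveals one of them.

**Definition 1 (Attribute source).** Let $B$ divide $N$ and let $N$ divide $K$. A *code* is a list of maps $h_1,\dots,h_C:[N]\to[B]$, each of which takes every value exactly $N/B$ times. Divide the vocabulary into $N$ *classes* of equal size, and let $z(y)$ be the class of $y$. Draw $Y$ and $i\in[C]$ uniformly and independently, and set
$$X=\big(i,\;h_i(z(Y))\big).$$

Words in one class are synonyms, in the sense that they have the same distribution of contexts. These sources are easy for the flat soft-max and, when $B\le M$, for a random tree.

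**Lemma 1.** *For an attribute source and $d\ge2C+1$:*

*(a) the source is $d$-realizable and $\mathrm{PP}^*=K/B$;*

*(b) every complete tree satisfies $L_d(T)\le H(Y\mid X)+I(X;g_T(Y))$;*

*(c) $\mathrm{PP}^{\rm rand}_d\le K/B+K/M$.*

### 4.2 The algorithm

**Definition 2 (Clustering tree).** A complete tree is a *clustering tree* for an attribute source if every class lies inside one group.

For density estimation, Jernite et al. use a depth-constrained assignment procedure, their Algorithm 3. At a node, let $q_y$ be the proportion of word $y$. Let $p_{j|y}$ be the mean probability of child $j$ over the contexts of $y$, and let $p_j=\sum_yq_yp_{j|y}$. The procedure gives each pair $(y,j)$ a priority that depends only on $q_y$, $p_{j|y}$ and $p_j$. It repeatedly takes the pair of highest priority among the unassigned words and the children that still have room. It then recurses on the children.

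We say that it uses *exact statistics* if these quantities are computed from the source and the current parameters. We say that it *breaks ties consistently* if ties between different (class, child) pairs are resolved by a fixed order on those pairs. This is automatic when there are no such ties.

**Lemma 2.** *Suppose that the class size divides $M$. With exact statistics and consistent tie-breaking, the procedure returns a clustering tree, whatever the current representation and node functions.*

The implementation of Jernite et al. uses running empirical averages, whose fluctuations we do not analyze.

## 5 Theoretical Results

We first give two properties of the hierarchical soft-max, then the lower bound, and then its converse.

### 5.1 Properties of the hierarchical soft-max

Although the weights are unbounded, a small finite family dominates all models.

**Lemma 3.** *Let $2\le G\le K$, and fix a set of at most $G$ contexts. There is a family $\mathcal Q$ of strictly positive conditional distributions on $[G]$, with $\ln|\mathcal Q|=O(dG\ln K)$, with the following property. For every hierarchical soft-max $p$ of dimension $d$, on any tree with leaf set $[G]$, some $Q\in\mathcal Q$ satisfies*
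$$p(u\mid x)\le e^{2/K}Q(u\mid x)\quad\text{for all }u,x.$$

A single class has only $C$ contexts, and dimension $O(C)$ suffices to recognize them. The next lemma shows that unions of many classes can be almost unpredictable, however the unions are chosen.

**Lemma 4.** *Let $B$ divide $N$, let $\max\{2,CB\}\le G\le N\le K$, and let $d'\ge1$. There is a code with the following property. Let $(Z,U)$ have any distribution on $[N]\times[G]$, and let $X=(i,h_i(Z))$ for an independent uniform $i\in[C]$. Then every hierarchical soft-max $p$ of dimension $d'$, on any tree with leaf set $[G]$, satisfies*
$$\mathbb E[-\ln p(U\mid X)]\ \ge\ H(U)-\frac{c_1\ln K}{C}\Big(1+d'G\max_z\Pr[Z=z]\Big),$$
*where $c_1\ge1$ is an absolute constant.*

### 5.2 Lower bound

The parameter $d'$ below lets the competing tree use a larger representation than the random tree.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $M,B,r$ be powers of two, let $\varepsilon\in(0,1]$, and suppose that*
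$$d'\ge d\ge\frac{c\ln K}{\varepsilon},\qquad \frac{d'}{d}\cdot\frac{c\ln K}{\varepsilon}\le r\le M,\qquad 1\le B\le\frac{K}{Md}.$$
*There is a $d$-realizable attribute source, with $C=\lfloor d/3\rfloor$ attributes, $B$ values per attribute and classes of size $M/r$, on which every complete tree satisfies*
$$I(X;g_T(Y))-\varepsilon\ \le\ L_{d'}(T)-H(Y\mid X)\ \le\ I(X;g_T(Y)).$$

The quantity $I(X;g_T(Y))$ is what information-theoretic clustering maximizes. On this source it is also the excess loss, so the best clustering is within $\varepsilon$ of the worst tree.

**Corollary 1.** *On the source of Theorem 1,*
$$\mathrm{PP}^*=\frac KB,\qquad \mathrm{PP}^{\rm rand}_d\le\Big(1+\frac BM\Big)\mathrm{PP}^*.$$
*In contrast, $\mathrm{PP}_{d'}(T)\ge e^{-\varepsilon}K/r$ for every clustering tree, including every tree returned under the conditions of Lemma 2. The same bound holds for every complete tree that maximizes $I(X;g_T(Y))$.*

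Take $\varepsilon=1$, $d'=d$ and $r=\Theta(\ln K)$, and let $B$ be the largest power of two not exceeding $\min\{M,K/(Md)\}$. The ratio of perplexities is then
$$\Omega\!\left(\frac{\min\{M,\,K/(Md)\}}{\ln K}\right).$$
For large $M$ this includes the following two cases. In the first, clustering nearly squares the perplexity.

| Depth | Dimension | Random tree | Every clustering tree |
|---|---|---|---|
| $2$ | $d=\lceil c\ln K\rceil$ | $O(\sqrt K\ln K)$ | $\Omega(K/\ln K)$ |
| $3$ | $c\ln K\le d\le M$ | at most $2K^{2/3}$ | $\Omega(K/\ln K)$ |

**Remark 1.** The deepest decisions of a clustering tree have high entropy here, in line with the conjecture of Jernite et al. However, those nodes can approach their Bayes loss, as the proof of Lemma 1 shows. The excess loss arises above them. Clustering moves information from the last level, which can use it, to the upper levels, which cannot. We do not claim that this mechanism explains their particular experiment.

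### 5.3 Upper bound

Put
$$s=\lceil dD\ln^2K\rceil,\qquad m=\lceil sD^2\ln^2(3K)\rceil,\qquad d^+=d+m=O(dD^3\ln^4K).$$
Since $D\le\log_2K$, the ratio $d^+/d$ is polylogarithmic in $K$.

For an arbitrary source, write $q_y=\Pr[Y=y]$. Call $(x,y)$ *heavy* if $\Pr[Y=y\mid X=x]\ge1/s$, and *light* otherwise. Let $k(y)$ be the largest $k\in\{1,\dots,D\}$ with $M^kq_y\le1/s$, or $0$ if there is none. On light pairs, the first $k(y)$ levels of a random tree do essentially no better than guessing.

**Lemma 5.** *For every source,*
$$\mathbb E\,L_d(R)\ \ge\ \mathbb E\big[\mathbf 1\{(X,Y)\text{ light}\}\,k(Y)\ln M\big]-O(1).$$

Heavy pairs, on the other hand, can be stored by any complete tree.

**Lemma 6.** *Consider a tree of depth at most $D$, and a distribution $\mu$ on its leaves with all entries at least $1/(2K)$. For each context $x$, let $a(\cdot\mid x)\ge0$ have total mass at most $1$ and be supported on at most $s$ leaves. For any random context $X$ and leaf $U$, some hierarchical soft-max of dimension $m$ satisfies*
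$$\mathbb E[-\ln p(U\mid X)]\le\mathbb E\big[-\ln\big(a(U\mid X)+\mu(U)\big)\big]+2.$$

**Theorem 2.** *For every source and every complete tree $T$:*

*(a) $\mathrm{PP}_{d^+}(T)\le O(Ms)\cdot\mathrm{PP}^{\rm rand}_d$;*

*(b) $\mathrm{PP}_{d^+}(T)\le O(M)\cdot\mathrm{PP}^{\rm rand}_d$, if the source is uniform and $s\le M$;*

*(c) $\mathrm{PP}_{d^+}(T)\le O(\max\{1,K/(Ms)\})\cdot\mathrm{PP}^{\rm flat}_d$.*

Together, the two theorems determine how much worse than random a tree can be in the following range.

**Corollary 2.** *Let $M$ be a power of two and let $d\ge c\ln K$. Suppose that $s\le M$ or $s\ge K/M^2$; one of these always holds when $D\le3$. Put*
$$\Gamma=\max\big\{1,\min\{M,K/(Md)\}\big\}.$$
*Then, with the supremum taken over uniform $d$-realizable sources and complete trees,*
$$\Omega\Big(\frac{\Gamma}{D^3\ln^5K}\Big)\ \le\ \sup\frac{\mathrm{PP}_{d^+}(T)}{\mathrm{PP}^{\rm rand}_d}\ \le\ O(\Gamma).$$

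**Remark 2.** Part (c) also applies to the random tree. Suppose that $d\ge K/M^2$, as in the language modeling experiment of Jernite et al. On a $d$-realizable source, no model then improves on a random tree of dimension $d^+$ by more than $O(\Gamma)$. Up to logarithmic factors, clustering can thus lose as much as any choice of tree can gain.

## 6 Extension to Trees of Arbitrary Shape

In Theorem 1 the classes are slightly smaller than the groups. One might therefore hope to avoid the loss by adapting the shape of the tree to the clusters. We show that this does not suffice.

Measure the distance between two words by the total variation distance between their distributions of contexts. Suppose that the vocabulary is partitioned into *topics*, and each topic into *cells*. There are then three kinds of pairs of distinct words: in the same cell, in different cells of one topic, and in different topics.

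**Definition 3 (Separated clustering).** The clustering is *separated* if every pair of the first kind is strictly closer than every pair of the second, and every pair of the second is strictly closer than every pair of the third. A tree *respects* the clustering if the leaf set of each node is nested with, or disjoint from, each cell and each topic.

This is a form of the strict separation property of Balcan et al. (2008). Single, average and complete linkage all respect a separated clustering. So does any tree obtained from their output by contracting internal edges.

**Theorem 3.** *Let $M$ and $B$ be powers of two, let $d'\ge d\ge3\ln K$, and suppose that $1\le B\le K/(256\,Md'\ln^3K)$. There is a uniform source with a separated clustering such that*
$$\mathrm{PP}^{\rm rand}_d\le e\Big(\frac KB+\frac KM\Big),$$
*while every tree that respects the clustering and has at most $M$ children per node, whatever its depth, satisfies*
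$$\mathrm{PP}_{d'}(T)=\Omega\Big(\frac{d}{d'}\cdot\frac{K}{\ln^4K}\Big).$$

We do not claim that this second source is $d$-realizable.

## 7 Conclusion

Grouping similar words can raise the perplexity of a hierarchical soft-max by nearly a factor of its arity, even with an optimal representation. The depth-constrained procedure of Jernite et al., with exact statistics and consistent tie-breaking, incurs this loss. For depth at most three we determined the worst-case factor over uniform realizable sources, up to polylogarithmic factors in perplexity and dimension. For deeper trees our bounds need not match when $M<s<K/M^2$. In particular, we leave open whether a polynomial gap occurs for binary trees.

## References

Alon, N., Frankl, P., and Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

Balcan, M.-F., Blum, A., and Vempala, S. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

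Brown, P., Della Pietra, V., deSouza, P., Lai, J., and Mercer, R. Class-based $n$-gram models of natural language. *Computational Linguistics*, 1992.

Chen, W., Grangier, D., and Auli, M. Strategies for training large vocabulary neural language models. *ACL*, 2016. arXiv:1512.04906.

Choromanska, A. and Langford, J. Logarithmic time online multiclass prediction. *NIPS*, 2015.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: A theoretical comparison with implications. *NIPS*, 2012. arXiv:1205.6432.

Dhillon, I., Mallela, S., and Kumar, R. A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 2003.

Gale, D. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.

Goodman, J. Classes for fast maximum entropy training. *ICASSP*, 2001.

Jernite, Y., Choromanska, A., and Sontag, D. Simultaneous learning of trees and representations for extreme classification and density estimation. *ICML*, 2017. arXiv:1610.04658.

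Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

Mnih, A. and Hinton, G. A scalable hierarchical distributed language model. *NIPS*, 2008.

Morin, F. and Bengio, Y. Hierarchical probabilistic neural network language model. *AISTATS*, 2005.

van den Oord, A., Li, Y., and Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Pu, Y., Lian, D., and Chen, E. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745, 2026.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.

Zucchet, N., Lee, H. D., and Linderman, S. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

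---

# Supplementary material

## 8 Theoretical proofs

We use two standard facts.

**Sign patterns.** Warren (1968) proved that $n\ge P$ real polynomials of degree at most $k$ in $P$ variables take at most $(4ekn/P)^P$ sign patterns in $\{\pm1\}^n$. It follows that $n$ quadratic inequalities $F_j\ge0$ have at most $(8en)^P$ truth patterns. To see this, choose one witness per pattern and add a small positive constant to every $F_j$, which makes all signs at the witnesses strict. If $n<P$, use the bound $2^n$.

**Balanced maps.** If $B$ divides $N$, a uniformly random map $[N]\to[B]$ takes all values equally often with probability at least $(N+1)^{-B}$. Indeed, this is the most likely of at most $(N+1)^B$ count vectors.

### Proof of Lemma 1

Call $y$ *compatible* with $(i,b)$ if $h_i(z(y))=b$. Given $X$, the word is uniform on the $K/B$ compatible words, so $\mathrm{PP}^*=K/B$.

Assign distinct reals $t_x$ to the contexts and put $f(x)=(1,t_x,\dots,t_x^{2C})$. Each word is compatible with exactly $C$ contexts, so
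$$\ell_y(x)=-\beta\prod_{x'\text{ compatible with }y}(t_x-t_{x'})^2$$
is linear in $f(x)$. It vanishes on compatible pairs, and tends to $-\infty$ on all other pairs as $\beta\to\infty$. This proves (a).

In a complete tree, give these scores to the leaves and score $0$ to all other nodes. Write $g=g_T(Y)$. As $\beta\to\infty$, the loss tends to
$$\ln(K/M)+H(Y\mid X,g)=H(g)+H(Y\mid X)-H(g\mid X)=H(Y\mid X)+I(X;g).\tag{1}$$
This proves (b).

Let $\nu$ be the number of words in the group of $Y$ that are compatible with $X$. Then $H(Y\mid X,g)=\mathbb E\ln\nu$. In the random tree, each of the other $M-1$ words of the group is compatible with probability $(K/B-1)/(K-1)\le1/B$. Jensen's inequality gives
$$\mathbb E\,L_d(R)\le\ln(K/M)+\ln(1+M/B),$$
which is (c). ∎

### Proof of Lemma 2

Consider a node whose children are not leaves, and suppose that it receives a union of whole classes, as the root does. The capacity of each child is a multiple of $M$, hence of the class size. Synonyms have equal values of $q_y$ and $p_{j|y}$, so priorities depend only on the class and the child.

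Suppose that at some moment each class is either wholly assigned to one child or wholly unassigned, as is true initially. Every child that is not full then has room for a whole class. The first available (class, child) pair, in order of priority and then of tie-breaking, remains first until that class is exhausted. At that moment the supposition holds again.

Thus each child receives a union of whole classes. Induction on the depth shows that each group does too. ∎

### Proof of Lemma 3

A tree with leaf set $[G]$ has fewer than $2G$ nodes, so there are at most $(2G)^{2G}$ such trees. Fix one. The representations and node weights together have at most $Gd+2G(d+1)\le5dG$ real coordinates. Every score is a polynomial of degree at most two in these coordinates.

Let $\theta=K^{-2}$ and $\Lambda=\{0,\theta,2\theta,\dots,\lceil3K^2\ln K\rceil\theta\}$. For a non-root node $v$, put
$$\Delta_v(x)=\max_{v'}\ell_{v'}(x)-\ell_v(x),$$
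where $v'$ ranges over the children of the parent of $v$. Let $\tilde\Delta_v(x)$ be the largest element of $\Lambda$ not exceeding $\Delta_v(x)$.

The array $\tilde\Delta$ is determined by the truth values of the $K^{O(1)}$ quadratic inequalities $\ell_{v'}(x)-\ell_v(x)\ge t$, for $t\in\Lambda$. It therefore takes $e^{O(dG\ln K)}$ values. For each tree and each such array, put into $\mathcal Q$ the distribution defined by the scores $-\tilde\Delta_v(x)$. Then $\ln|\mathcal Q|=O(dG\ln K)$.

By construction,
$$e^{-\Delta_v}\le e^{-\tilde\Delta_v}\le e^{\theta}e^{-\Delta_v}+K^{-3}.$$
Let $W$ and $\tilde W$ be the sums of $e^{-\Delta_v}$ and $e^{-\tilde\Delta_v}$ over the children of one node. There are at most $K$ children and $W\ge1$, so
$$\tilde W\le e^\theta W+\theta\le e^{2\theta}W.$$
Each branching probability of $p$ is thus at most $e^{2\theta}$ times that of $Q$. A path has fewer than $K$ steps, which gives the factor $e^{2/K}$. ∎

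### Proof of Lemma 4

Take $\mathcal Q$ from Lemma 3, for dimension $d'$ and contexts $[C]\times[B]$. For $Q\in\mathcal Q$, define
$$\bar Q_i(u)=\frac1B\sum_{b=1}^BQ(u\mid i,b),\qquad \phi_Q(z)=\max_{u\in[G]}\sum_{i=1}^C\ln\frac{Q(u\mid i,h_i(z))}{\bar Q_i(u)},$$
and let $\psi_Q(z)=\max\{0,\phi_Q(z)-2\ln K\}$. The maximum over $u$ accounts for all ways of assigning classes to leaves at once.

First draw all values $h_i(z)$ independently and uniformly. For fixed $z$ and $u$, the $C$ ratios above are independent with mean $1$. Hence $\mathbb Ee^{\phi_Q(z)}\le G$, and
$$\mathbb Ee^{\psi_Q(z)}\le1+G/K^2\le1+1/N.$$
Independence over $z$ gives $\mathbb E\exp\sum_z\psi_Q(z)\le e$.

Put $\tau=\ln|\mathcal Q|+G\ln(K+1)+2=O(d'G\ln K)$. By Markov's inequality and a union bound, the statement
$$\sum_z\psi_Q(z)\le\tau\quad\text{for all }Q\in\mathcal Q\tag{2}$$
fails with probability less than $(K+1)^{-G}$. All $C$ maps are balanced with probability at least $(N+1)^{-BC}\ge(K+1)^{-G}$. So some code satisfies (2), and we fix it.

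Now take any $(Z,U)$ and $p$, and let $Q$ dominate $p$ as in Lemma 3. Since $i$ is uniform and independent of $(Z,U)$,
$$\mathbb E\ln\frac{Q(U\mid X)}{\bar Q_i(U)}\le\frac{\mathbb E\,\phi_Q(Z)}{C}\le\frac{2\ln K+\tau\max_z\Pr[Z=z]}{C}.$$
Each $\bar Q_i$ is a probability distribution, so $\mathbb E[-\ln\bar Q_i(U)]\ge H(U)$. Passing from $Q$ to $p$ costs at most $2/K\le2/C$. Combining these three bounds proves the lemma. ∎

### Proof of Theorem 1

Let $c=10c_1$, $G=K/M$ and $N=rG$. Since $d\ge3$, the value $C=\lfloor d/3\rfloor$ satisfies $2C+1\le d$ and $C\ge d/5$. Moreover $CB\le G\le N\le K$, and $B$ divides $N$ because both are powers of two.

Use the code of Lemma 4. Lemma 1 gives realizability and the upper bound.

For the lower bound, fix a complete tree and a model of dimension $d'$, and write $g=g_T(Y)$. The first $D-1$ levels form a hierarchical soft-max with $G$ leaves. Apply Lemma 4 with $Z=z(Y)$ and $U=g$. It shows that the loss of these levels is at least
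$$\ln G-\frac{5c_1\ln K}{d}\Big(1+\frac{d'}{r}\Big)\ge\ln G-\varepsilon.$$
The loss of the last level is at least $H(Y\mid X,g)$. Adding the two and using (1) completes the proof. ∎

### Proof of Corollary 1

The first two statements follow from Lemma 1.

Each group of a clustering tree consists of $r$ classes, and $X$ depends on $Y$ only through its class. Hence $I(X;Y\mid g)\le H(z(Y)\mid g)=\ln r$, and
$$I(X;g)=I(X;Y)-I(X;Y\mid g)\ge\ln B-\ln r.$$
Clustering trees exist, so a maximizer of $I(X;g)$ satisfies the same inequality. In both cases Theorem 1 gives
$$L_{d'}(T)\ge\ln(K/B)+\ln(B/r)-\varepsilon=\ln(K/r)-\varepsilon.\qquad∎$$

### Proof of Lemma 5

Fix a level $k\in[D]$ and put $n=M^k$. Let $u_R(y)\in[n]$ be the position of the ancestor of $y$ at depth $k$. Define
$$a(x,y)=\Pr[Y=y\mid X=x]\;\mathbf 1\{(x,y)\text{ light},\ k(y)=k\},$$
$$\Phi_k(R)=\sup_p\ \mathbb E_X\sum_ya(X,y)\ln\big(n\,p(u_R(y)\mid X)\big),$$
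where $p$ ranges over models of dimension $d$ on $R$. The loss at every node is nonnegative, so
$$L_d(R)\ge\mathbb E\big[\mathbf 1\{\text{light}\}\,k(Y)\ln M\big]-\sum_{k=1}^D\Phi_k(R).\tag{3}$$

*Sampling contexts.* Draw $x_1,\dots,x_n$ independently from the law of $X$, and independently of $R$. Take $\mathcal Q$ from Lemma 3, with $n$ leaves and contexts indexed by $[n]$. Moving the supremum inside the expectation over the sample gives
$$n\Phi_k(R)\le\frac{2n}{K}+\mathbb E_{x_1,\dots,x_n}\max_{Q\in\mathcal Q}F_Q,\qquad F_Q=\sum_{j,y}a(x_j,y)\ln\big(nQ(u_R(y)\mid j)\big).\tag{4}$$

Let $\alpha_y=\sum_ja(x_j,y)$ and $\alpha=\max_y\alpha_y$. The variable $s\alpha_y$ is a sum of independent variables in $[0,1]$. It vanishes unless $k(y)=k$, in which case its mean is at most $snq_y\le1$. The inequality $e^t\le1+(e-1)t$ on $[0,1]$ gives $\mathbb Ee^{s\alpha_y}\le e^{e-1}$. Therefore
$$\mathbb E\,\alpha\le\frac1s\ln\sum_y\mathbb Ee^{s\alpha_y}\le\frac{\ln K+2}{s}.\tag{5}$$

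*Averaging over the tree.* Fix the sample. If $\alpha=0$, every $F_Q$ vanishes. Otherwise, the weighted arithmetic–geometric mean inequality gives
$$e^{F_Q/\alpha}\le\prod_y\chi_y(u_R(y)),\qquad \chi_y(u)=1-\frac{\alpha_y}{\alpha}+\sum_j\frac{a(x_j,y)}{\alpha}\,nQ(u\mid j).$$
Each $\chi_y$ is nonnegative and has mean $1$ over a uniform $u\in[n]$. The map $u_R$ is distributed as a uniformly random map conditioned on being balanced. Hence $\mathbb E_Re^{F_Q/\alpha}\le(K+1)^n$, and
$$\mathbb E_R\max_QF_Q\le\alpha\big(\ln|\mathcal Q|+n\ln(K+1)\big)=O(\alpha\,dn\ln K).$$

With (4) and (5), this yields $\mathbb E\,\Phi_k(R)\le2/K+O(d\ln^2K/s)=O(1/D)$. Substituting in (3) proves the lemma. ∎

### Proof of Lemma 6

Extend $a(\cdot\mid x)$ and $\mu$ to nodes by summing over their leaves. For non-root $v$, put
$$t_v(x)=\ln\big(1+a(v\mid x)/\mu(v)\big)\in[0,\ln(3K)].$$
Under the ideal scores $\ell^*_v(x)=\ln\mu(v)+t_v(x)$, the branching probabilities telescope. Leaf $u$ then receives probability at least $(a(u\mid x)+\mu(u))/2$. At most $sD$ of the $t_v(x)$ are nonzero, so $\|t(x)\|_2^2\le m/D$.

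Draw independent uniform vectors $w_v\in\{\pm1\}^m$, and set
$$b_v=\ln\mu(v),\qquad f(x)=\frac1m\sum_vt_v(x)w_v.$$
The resulting score is $\ell_v^*(x)+\xi_v$, where
$$\xi_v=\frac1m\sum_{v'\ne v}t_{v'}(x)\langle w_v,w_{v'}\rangle.$$
Given $w_v$, this is a weighted sum of independent signs. Thus $\mathbb E\xi_v=0$ and
$$\mathbb Ee^{\xi_v}\le e^{\|t(x)\|_2^2/(2m)}\le e^{1/(2D)}.$$

By Jensen's inequality, the expected log-normalizer of each node exceeds its ideal value by at most $1/(2D)$. For every $(x,u)$, the expected loss therefore exceeds the ideal loss by at most $1/2$. Some choice of the vectors achieves this on average over $(X,U)$, and $\ln2+1/2<2$. ∎

### Proof of Theorem 2

Apply Lemma 6 with $\mu(y)=(q_y+1/K)/2$, and let $a(y\mid x)$ be the true conditional probability on heavy pairs and $0$ elsewhere. This gives
$$L_{d^+}(T)\le\mathbb E\big[\mathbf 1\{\text{heavy}\}\ln s+\mathbf 1\{\text{light}\}\ln\min\{K,1/q_Y\}\big]+O(1).$$
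Subtracting the bound of Lemma 5,
$$L_{d^+}(T)-\mathbb E\,L_d(R)\le\mathbb E\Big[\mathbf 1\{\text{heavy}\}\ln s+\mathbf 1\{\text{light}\}\ln\frac{\min\{K,1/q_Y\}}{M^{k(Y)}}\Big]+O(1).$$

If $k(y)=D$, the fraction is at most $1$. Otherwise $M^{k(y)+1}q_y>1/s$, and the fraction is at most $Ms$. This proves (a).

If the source is uniform and $s\le M$, then $k(y)\ge D-1$. Both logarithms are then at most $\ln M$, which proves (b).

For (c), let $p_0$ be any flat model of dimension $d$. Let $p_0(g\mid x)$ be the mass it gives to group $g$, and put $G=K/M$. Apply Lemma 6 to the first $D-1$ levels, with $\mu=1/G$ and
$$a(g\mid x)=p_0(g\mid x)\,\mathbf 1\{p_0(g\mid x)\ge1/s\}.$$
Then $a(g\mid x)+1/G\ge\min\{1,s/G\}\,p_0(g\mid x)$.

At the last level, use the scores of $p_0$ on $d$ further coordinates. They reproduce $p_0(y\mid g,x)$ exactly. The total loss exceeds that of $p_0$ by at most $\ln\max\{1,G/s\}+2$. Taking the infimum over $p_0$ proves (c). ∎

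### Proof of Corollary 2

On a realizable source, $\mathrm{PP}^{\rm flat}_d\le\mathrm{PP}^{\rm rand}_d$. Note also that $s\ge d$. If $s\le M$, the upper bound is the better of parts (b) and (c) of Theorem 2. If $s\ge K/M^2$, then $K/(Ms)\le M$, and part (c) suffices.

For the lower bound, let $r$ be the least power of two with $r\ge c(d^+/d)\ln K$. Then $r=O(D^3\ln^5K)$.

If $r>M$ or $d>K/M$, then $\Gamma\le r$. In this case a uniform source with $X$ independent of $Y$ gives ratio $1$, which suffices.

Otherwise, apply Corollary 1 with $\varepsilon=1$, $d'=d^+$, and $B$ the largest power of two not exceeding $\Gamma$. The ratio is at least
$$\frac{K/(er)}{2K/B}\ge\frac{\Gamma}{4er}.\qquad∎$$

### Proof of Theorem 3

We add to the context a second component, which carries little information but decides which words are close.

*The source.* Put $\sigma=d'/d$. Choose powers of two $\lambda\in[4\ln K,8\ln K)$ and $r\in[\sigma\ln^2K,2\sigma\ln^2K)$. Let
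$$G=\frac{K}{2M\lambda r},\qquad N=rG,\qquad C=\lfloor d/3\rfloor.$$
The hypothesis on $B$ gives $G\ge8Bd$. So $G$ is a power of two divisible by $\lambda$ and by $B$, and $CB\le G$. Take the code of Lemma 4.

There are $G$ topics, each with $2M\lambda$ cells of $r$ words. Each topic has its own $r$ classes, and each of its cells contains one word of each of these classes.

To draw an example, choose $G/\lambda$ topics uniformly at random, and choose $2M$ cells uniformly at random in each of them. Let $S$ be the union of these cells, and draw $Y$ uniformly from $S$. By symmetry, $Y$ is uniform on the vocabulary. With probability $\eta=3/\lambda$, independently, set $X_1=\bot$. Otherwise set $X_1=(i,h_i(z(Y)))$ for an independent uniform $i$. The context is $X=(S,X_1)$.

*Separation.* A context has the same conditional probability under all words for which it is possible. One minus the distance between $y$ and $y'$ therefore equals
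$$\Pr[y'\in S\mid y\in S]\cdot\big(\eta+(1-\eta)\kappa\big),$$
where $\kappa\in[0,1]$ is the fraction of attributes on which the two words agree.

- In the same cell, the first factor is $1$, so the product is at least $3/\lambda$.
- In different cells of one topic, the first factor is $\frac{2M-1}{2M\lambda-1}\in[\frac1{2\lambda},\frac1\lambda]$, so the product lies in $[\frac{3}{2\lambda^2},\frac1\lambda]$.
- In different topics, the first factor, and hence the product, is at most $1/\lambda^2$.

The clustering is thus separated.

*The random tree.* Ignore $S$. When $X_1\ne\bot$, use the model from the proof of Lemma 1. When $X_1=\bot$, set $f=0$, which predicts uniformly because that model has no biases. This gives
$$\mathbb E\,L_d(R)\le\eta\ln K+\ln(K/B+K/M),$$
and $\eta\ln K<1$.

*Pieces of a topic.* Let $T$ respect the clustering and have arity at most $M$. For each topic, consider the lowest node whose leaf set contains it. If that leaf set equals the topic, call this node the topic's only *piece*. Otherwise, every child of the node that meets the topic is contained in it, and we call those children its pieces. In both cases the topic is partitioned into at most $M$ sibling pieces.

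Call a cell *intact* if it lies inside a piece. A cell that is not intact contains a piece, because $T$ respects the clustering. So each topic has at most $M$ such cells.

Let $\mathcal E$ be the event that $X_1\ne\bot$ and the cell of $Y$ is intact. Then
$$\Pr[\mathcal E]\ge1-\frac3\lambda-\frac1{2\lambda}\ge1-\frac1{\ln K}.$$

Fix a model $p$ of dimension $d'$ on $T$. Until the last paragraph, condition on $\mathcal E$ and on a value of $S$. Let $U$, $\Pi$ and $V$ be the topic, piece and cell of $Y$. The word $Y$ is uniform on the intact cells of $S$, and each selected topic has between $M$ and $2M$ of these. Therefore
$$H(V)\ge\ln\frac{MG}{\lambda}=\ln\frac{K}{2\lambda^2r},\qquad \max_z\Pr[z(Y)=z]\le\frac{2\lambda}{rG}.\tag{6}$$
Moreover, $V$ determines $\Pi$, and $\Pi$ determines $U$. Given $U$, the cell $V$ is independent of $X_1$.

*Merging the pieces.* Let $\omega(\pi\mid u)$ be the law of $\Pi$ given $U=u$, chosen arbitrarily for topics outside $S$. Replace the pieces of each topic $u$ by a single leaf with score
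$$\tilde\ell_u=\sum_{\pi:\,\omega(\pi\mid u)>0}\omega(\pi\mid u)\big(\ell_\pi-\ln\omega(\pi\mid u)\big).$$
This score is affine in the representation. We thus obtain a hierarchical soft-max $\tilde p$ of dimension $d'$, with leaf set $[G]$ and contexts $[C]\times[B]$.

Jensen's inequality gives $e^{\tilde\ell_u}\le\sum_\pi e^{\ell_\pi}$, so no normalizer increases. Hence
$$\ln p(\Pi\mid X)\le\ln\tilde p(U\mid X_1)+\ell_\Pi(X)-\tilde\ell_U(X).$$
Since $\Pi$ is independent of $X_1$ given $U$, the difference $\ell_\Pi-\tilde\ell_U$ has expectation $-H(\Pi\mid U)$. By Lemma 4, (6) and $C\ge d/5$,
$$\mathbb E[-\ln\tilde p(U\mid X_1)]\ge H(U)-\frac{5c_1\ln K}{d}\Big(1+\frac{2\lambda d'}{r}\Big)\ge H(U)-O(1).$$

The loss of $p$ below the piece is at least $H(Y\mid\Pi,X_1)\ge H(V\mid\Pi,X_1)=H(V\mid\Pi)$. Its total conditional loss is therefore at least
$$H(U)+H(\Pi\mid U)+H(V\mid\Pi)-O(1)=H(V)-O(1)\ge\ln\frac{K}{\sigma\ln^4K}-O(1).$$

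This last lower bound holds for every $S$ and is at most $\ln K$. The loss outside $\mathcal E$ is nonnegative, and $\Pr[\mathcal E]\ge1-1/\ln K$. Removing the conditioning therefore lowers the bound by at most $1$, which proves the theorem. ∎
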